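# Contextual Combinatorial Conservative Bandits with an Untrusted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of what a baseline with reward $\mu_0$ would earn. When the reward of a set of $K$ arms is a nonlinear function $f$ of their expected weights and only noisy weights are observed, existing algorithms check this constraint through a linear model. We ask what it costs to keep the constraint when the model is wrong, while having low regret when it is right. The answer depends on what is known about the noise. Write $\varepsilon=\alpha\mu_0$. For Gaussian noise of known variance, the worst-case additional regret is $\tilde\Theta(K/\varepsilon^3)$. For Gaussian noise of unknown variance, it is $\exp\Theta((K/\varepsilon^2)\log(K/\varepsilon))$. For sub-Gaussian noise, regret is linear exactly when $\alpha$ lies below an explicit threshold, and we determine the optimal slope for every $f$. The threshold and the slope are given by the convex envelope of $f$, or by its multiaffine envelope if the noise is independent across arms.

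## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among actions with unknown rewards, and must weigh learning about them against using what it has learned. In the *combinatorial* version an action is a set of arms, such as a team of employees. Its reward need not be additive: a team may be only as good as its weakest member. In the *contextual* version each arm comes with a feature vector, and its expected weight is modeled as a linear function of that vector.

Zhang, Li, Liu and Zhang [22] added a *revenue constraint* to this setting. At every round, the learner's cumulative reward must be at least $1-\alpha$ times that of a conservative action. Their algorithm CCConUCB enforces the constraint with confidence bounds computed from the linear model, so its safety depends on that model being correct.

One missing feature is enough to break it. Suppose that a team of two earns the smaller of its members' success probabilities, and that the conservative action earns $0.4$. If both probabilities are always $1/2$, the team earns $0.5$ and should be played. Now suppose that an unrecorded circumstance resets each probability to $0$ or $1$ by an independent fair coin in every round. The observations have the same law as before, but the team earns $0.25$ on average. For $\alpha<3/8$, every algorithm with sublinear regret in the first situation violates the constraint in the second.

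It is therefore natural to trust the model for regret but not for safety. We call a policy *robustly safe* if it satisfies the revenue constraint for every sequence of expected weights, and we ask how small its regret can be when the linear model does hold.

Our contributions are as follows. (1) For sub-Gaussian noise we find the exact optimal regret per round for every reward function. It vanishes for all $\alpha$ and $\mu_0$ if and only if $f$ is convex or, under independent noise, a supremum of multiaffine functions. (2) For Gaussian noise of known variance we retain the leading regret term $\tilde O(d\sqrt T)$ for every $f$. The additional regret is governed by a modulus of concavity of $f$. Its worst case is $\tilde\Theta(K/\varepsilon^3)$, and is attained by the weakest-member reward. (3) For Gaussian noise of unknown variance we show that the additional regret is finite but exponential, and we determine the exponent up to a constant factor. (4) All our lower bounds hold with one feature and a known parameter, so they measure only the cost of verifying the model.

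## 2 Related Work

Contextual combinatorial bandits with monotone Lipschitz rewards were introduced in [15]; see [16] for recent results with general function classes. The revenue constraint was proposed in [18], extended to linear models in [11], and to the present setting in [22]. Later work gave budget-based reductions and lower bounds [20], regression-oracle algorithms [7], and sharper certificates [6]. The contextual safety guarantees in these papers assume a correct model.

Safety needs no model if the reward itself is observed without bias. Garcelon et al. [9] bound past revenue by a martingale built from observed rewards. Du, Wang and Huang [8] enforce the constraint on realized rewards, and in the combinatorial case they assume an extra unbiased observation of the reward of the whole set. The feedback of [22] contains no such observation. To our knowledge, robust safety has not been studied under this feedback.

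Several of our tools come from statistics. Barber [4] uses hidden variation in the means to limit distribution-free inference in binary regression. Letting a working model select a bound that stays valid when the model fails is the idea behind floodgate [21] and dual bounds [10]. The role of a known variance in checking a fit goes back to [14, 3]. Kotekal [12] showed that the variance in a normal model with bounded means can be estimated at rate $\log\log n/\log n$ and no faster. Our exponential price is the bandit counterpart of that rate, and its lower bound uses Gaussian quadrature as in [19]. The multiaffine envelope is analogous to polyconvexity [2], and favoring one action through a decreasing hurdle is in the spirit of [13].

## 3 Problem Formulation

There are $M\ge K$ base arms. In round $t$ the environment chooses features $x_{t,e}\in\mathbb R^d$ with $\|x_{t,e}\|\le1$ and expected weights $w_{t,e}\in[0,1]$. Both may be random and may depend on the past. Norms are Euclidean unless stated otherwise.

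The learner sees the features and plays either the conservative action $A_0$ or a *super arm* $A_t\subseteq[M]$ of size at most $K$. The conservative action earns a known reward $r_t=\mu_0\in(0,1]$ and returns no observation. A super arm earns $r_t=f(w_t|_{A_t})$, with missing coordinates set to zero, and returns $y_{t,e}=w_{t,e}+\xi_{t,e}$ for $e\in A_t$. The known function $f:[0,1]^K\to[0,1]$ is symmetric and has two further properties.

- **Monotonicity.** It is nondecreasing in each coordinate.
- **Lipschitz continuity.** $|f(z)-f(z')|\le\|z-z'\|$.

Other ranges and Lipschitz constants are handled by rescaling $f$ and $\mu_0$ together. For $\alpha\in(0,1)$, the revenue constraint is
$$\sum_{s\le t}r_s\ge(1-\alpha)\mu_0t\qquad\text{for all }t\le T,\tag{1}$$
and the regret is $R(T)=\sum_{t\le T}\big[\max\{\mu_0,\max_Af(w_t|_A)\}-r_t\big]$.

Let $\mathcal F_t$ contain everything up to and including $w_t$ and $A_t$. We consider four nested classes of noise, each defined conditionally on $\mathcal F_t$.

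- $\mathcal N_1$: $\mathbb E e^{\lambda\xi_{t,e}}\le e^{\lambda^2/2}$ for all $\lambda$ and $e$. This is the assumption of [22].
- $\mathcal N_2$: in addition, the $\xi_{t,e}$ are independent across $e$.
- $\mathcal N_3$: in addition, they are $N(0,\sigma^2)$ for a fixed unknown $\sigma\le1$.
- $\mathcal N_4$: in addition, $\sigma$ is known.

Fix $\delta\in(0,1/64]$. A policy is **robustly safe** for $\mathcal N_j$ if (1) holds with probability at least $1-\delta$ in every environment with noise in $\mathcal N_j$. An environment is **linear** if $w_{t,e}=\theta_*^\top x_{t,e}$ for a fixed $\theta_*$ with $\|\theta_*\|\le1$. We seek robustly safe policies with small regret in linear environments. Throughout, $\varepsilon=\alpha\mu_0$ and $\Lambda=\log(8T/\delta)$.

## 4 Algorithms

Our algorithms use the model to propose a super arm and to choose a function below $f$ whose value can be estimated without bias. The safety test uses only these estimates.

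Let $N_t$ and $D_t$ be the sets of rounds up to $t$ in which a super arm and $A_0$ were played, respectively. Put
$$V_t=I+\sum_{s\in N_t}\sum_{e\in A_s}x_{s,e}x_{s,e}^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\in N_t}\sum_{e\in A_s}y_{s,e}x_{s,e}.$$
Let $J=2d\log(1+TK/d)$ and $H=1+\sqrt{2\log(4/\delta)+J/2}$. For $\mathcal N_1$, use $H=1+K\sqrt{2\log(4K/\delta)+J/2}$ instead. Define
$$R_0=2H\sqrt{JT},\qquad\Gamma=(4H^2+K)J.$$
With independent noise, $R_0=\tilde O(d\sqrt T)$ and $\Gamma=\tilde O(d^2+dK)$.

Let $U_{t,e}$ be $\hat\theta_{t-1}^\top x_{t,e}+H\|x_{t,e}\|_{V_{t-1}^{-1}}$, clipped to $[0,1]$. Let $B_t$ be a $K$-element set maximizing $f(U_t|_{B_t})$. We write $u_t=U_t|_{B_t}$ and $\bar w_t=w_t|_{B_t}$, and $y_t$ for the vector observed if $B_t$ is played.

### 4.1 Learning with Noise Variance Known

For $\eta>0$, the *modulus of concavity* $\kappa_f(\eta)$ is the least $\kappa\ge0$ such that every random vector $z$ in $[0,1]^K$ satisfies
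$$f(\mathbb Ez)-\mathbb Ef(z)\le\eta+\kappa\,\mathbb E\|z-\mathbb Ez\|^2.$$
Lipschitz continuity gives $\kappa_f(\eta)\le1/(4\eta)$. As a supremum of nonincreasing affine functions of $\eta$, the modulus is nonincreasing and convex, hence continuous. It is zero for convex $f$ and bounded for smooth $f$.

For each $u$ and $\eta$, Lemma 3 below provides a vector $g=g(u,\eta)$ with $\|g\|\le1$ such that
$$f(z)\ge f(u)-\eta+g^\top(z-u)-\kappa_f(\eta)\|z-u\|^2\quad\text{for all }z\in[0,1]^K.\tag{2}$$
We take the one of least norm. Given a value $\hat v$ for the noise variance, we estimate the right-hand side at $u=u_s$ and $z=\bar w_s$ by
$$Z_s(\eta)=f(u_s)-\eta+g(u_s,\eta)^\top(y_s-u_s)-\kappa_f(\eta)\big(\|y_s-u_s\|^2-K\hat v\big).$$
Put $W(\eta)=2+10K\kappa_f(\eta)^2$. Let $\eta_t$ be the least $\eta\in[\varepsilon/10,1]$ satisfying
$$2\mu_0+\big(\Gamma+4W(\eta)\Lambda\big)/\eta\le\varepsilon t,\tag{3}$$
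and let $\eta_t=1$ if there is none. This sequence is deterministic and nonincreasing.

> **Algorithm 1: AuditUCB with Noise Variance**
>
> Input: $\alpha,\mu_0,\hat v$. For $t=1,\dots,T$:
> 1. Compute $B_t$, $u_t$ and the hurdle $h_t=5\eta_t-\varepsilon/2$.
> 2. Set $\psi_t=\sum_{s\in N_{t-1}}\big(Z_s(\eta_t)-\eta_t\big)-W(\eta_t)\Lambda/\eta_t+|D_{t-1}|\mu_0$.
> 3. If $f(u_t)>\mu_0+h_t$ and $\psi_t\ge(1-\alpha)\mu_0t$, play $B_t$. Otherwise play $A_0$.

As in [22], all past rounds are re-evaluated at every step.

### 4.2 Learning with Noise Variance Unknown

For $\mathcal N_3$ we first calibrate. The learner plays a single arm in every $\lceil1/\alpha\rceil$-th round and $A_0$ otherwise, which satisfies (1) because rewards are nonnegative. It then computes $\hat v$ as in Lemma 5 and starts Algorithm 1 with a fresh clock.

### 4.3 Learning with Noise Distribution Unknown

Let $\mathcal G_1$ be the affine functions on $\mathbb R^K$. Let $\mathcal G_2$ be the multiaffine functions, spanned by the products $\prod_{e\in S}z_e$ for $S\subseteq[K]$. For $j\in\{1,2\}$, noise in $\mathcal N_j$ and $g\in\mathcal G_j$, the value $g(y_t)$ is unbiased for $g(\bar w_t)$. Define the envelope
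$$f_j(w)=\min\big\{\mathbb Ef(z):\ z\in[0,1]^K\text{ random},\ \mathbb Eg(z)=g(w)\text{ for all }g\in\mathcal G_j\big\}.\tag{4}$$
The minimum exists by weak compactness, and $f_1$ is the convex envelope of $f$. Algorithm 2 (Appendix A) credits each round with approximately $f_j(u_t)$, and plays $B_t$ as often as this credit permits.

## 5 Regret Analysis

The first lemma collects standard facts about optimism. Its proof is in Appendix B.

**Lemma 1.** *Suppose that the environment is linear and that the learner always plays $B_t$ or $A_0$. With probability at least $1-\delta/4$, we have $U_{t,e}\ge w_{t,e}$ for all $t,e$, and*
$$\sum_{t\in N_T}\min\{1,\|u_t-\bar w_t\|\}\le R_0,\qquad\sum_{t\in N_T}\|u_t-\bar w_t\|^2\le\Gamma.$$

On this event no super arm earns more than $f(u_t)$. Both algorithms play $B_t$ only if $f(u_t)>\mu_0$, and hence
$$R(T)\le R_0+\sum_{t\in D_T}(f(u_t)-\mu_0)_+.\tag{5}$$

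**Lemma 2.** *If $\psi_t\le\sum_{s<t}r_s$ for all $t$, and super arms are played only when $\psi_t\ge(1-\alpha)\mu_0t$, then (1) holds.*

*Proof.* If a super arm is played in round $t$, the earlier rewards already cover the requirement at $t$. If $A_0$ is played, the requirement at $t$ follows from that at $t-1$. ∎

The next two lemmas supply the functions below $f$.

**Lemma 3.** *For every $u\in[0,1]^K$ and $\eta>0$, some $g$ with $\|g\|\le1$ satisfies (2).*

*Proof.* For a law $\nu$ on the cube with mean $m$, let
$$\Phi(g,\nu)=\mathbb E_\nu\big[f(z)+\kappa_f(\eta)\|z-u\|^2-g^\top(z-u)\big].$$
Since $\mathbb E\|z-u\|^2\ge\mathbb E\|z-m\|^2$, the definition of $\kappa_f$ gives
$$\max_{\|g\|\le1}\Phi(g,\nu)\ge f(m)-\eta+\|m-u\|\ge f(u)-\eta.$$
The function $\Phi$ is continuous and affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $g$ has $\Phi(g,\nu)\ge f(u)-\eta$ for all $\nu$. Taking point masses gives (2). ∎

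**Lemma 4.** *For $j\in\{1,2\}$ and $\gamma>0$ there is a finite set $\mathcal C\subset\mathcal G_j$ such that $f_j-\gamma\le\max_{g\in\mathcal C}g\le f$ on the cube.*

*Proof.* We first show that $f_j$ is continuous. Let $w'$ differ from $w$ only in coordinate $e$. Replace $z_e$ by $z_e+(1-z_e)(w'_e-w_e)/(1-w_e)$ if $w'_e>w_e$, and by $z_ew'_e/w_e$ if $w'_e<w_e$. This map sends the cube into itself and $w$ to $w'$, and composition with it preserves $\mathcal G_j$. It therefore turns a feasible $z$ for $w$ in (4) into a feasible one for $w'$, at expected distance $|w'_e-w_e|$. Changing one coordinate at a time gives $|f_j(w)-f_j(w')|\le\|w-w'\|_1$ for all $w,w'$.

Now let $\phi(z)$ list the nonconstant monomials in $\mathcal G_j$. The convex hull of $\{(\phi(z),r):z\in[0,1]^K,\ r\ge f(z)\}$ is closed, being a compact set plus a ray. By (4) it does not contain $(\phi(w),f_j(w)-\gamma/2)$. A strictly separating hyperplane cannot be vertical, because the hull contains $(\phi(w),f(w))$. It thus defines $g\in\mathcal G_j$ with $g\le f$ and $g(w)>f_j(w)-\gamma/2$. By continuity, $g>f_j-\gamma$ near $w$, and finitely many such neighborhoods cover the cube. ∎

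The following calibration bound is proved in Appendix C. It corresponds to the rate in [12], and we give a direct proof that allows adaptively chosen means.

**Lemma 5.** *Let $\tau\in(0,1/2)$ and let the noise be in $\mathcal N_3$. From $\exp(O(\tau^{-1}\log\tau^{-1}))\log(1/\delta)$ observations one can compute $\hat v$ such that, in every environment, $\sigma^2-\tau\le\hat v\le\sigma^2$ with probability at least $1-\delta/4$.*

We now state the upper bounds. Each regret bound holds with probability at least $1-\delta$ in every linear environment with noise in the stated class.

**Theorem 1.** *Algorithm 1 with $\hat v=\sigma^2$ is robustly safe for $\mathcal N_4$, and*
$$R(T)\le R_0+\frac{5(\Gamma+9\Lambda)}{\varepsilon}\log\frac{10}{\varepsilon}+\frac{200K\Lambda}{\varepsilon}\int_{\varepsilon/10}^1\frac{\kappa_f(\eta)^2}{\eta}\,d\eta.\tag{6}$$
*The last term is at most $625K\Lambda/\varepsilon^3$, and it is also $\tilde O(K\kappa_f(\varepsilon/10)^2/\varepsilon)$. If $f$ is convex, this term vanishes and both conclusions hold for $\mathcal N_2$.*

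**Theorem 2.** *With calibration at accuracy $\tau=\varepsilon^2/(25K)$, Algorithm 1 is robustly safe for $\mathcal N_3$. Its regret is at most the right-hand side of (6) plus*
$$\exp\Big(O\Big(\frac K{\varepsilon^2}\log\frac K\varepsilon\Big)\Big)\log\frac1\delta.$$

For $j\in\{1,2\}$, define
$$\rho_j=\max_{w\in[0,1]^K}\,(f(w)-\mu_0)_+\Big(1-\frac{\varepsilon}{\max\{\varepsilon,\ \mu_0-f_j(w)\}}\Big),\qquad\alpha_j=\sup_{w:\,f(w)>\mu_0}\Big(1-\frac{f_j(w)}{\mu_0}\Big).$$
Then $\rho_j>0$ exactly when $\alpha<\alpha_j$.

**Theorem 3.** *For $j\in\{1,2\}$ and $\gamma\in(0,\varepsilon/2]$, Algorithm 2 is robustly safe for $\mathcal N_j$, and*
$$R(T)\le(\rho_j+2\gamma/\varepsilon)T+\tilde O(d\sqrt T+d^2),$$
*where the hidden factors depend on $f$, $K$ and $\gamma$. If $2\gamma\le(\alpha-\alpha_j)\mu_0$, the linear term is absent.*

Theorems 1 and 2 are proved in Appendix D, and Theorem 3 in Appendix E.

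Our lower bounds compare two environments. The linear environment $P$ has $d=1$, $\theta_*=1$ and constant features $x_{t,e}=w_e$. The environment $Q$ has the same features, but its weight vectors are independent copies of a random vector $z\in[0,1]^M$. Thus $Q$ differs from $P$ by one unrecorded feature, $z_e-w_e$.

**Lemma 6.** *Suppose that $\mathbb Ef(z|_A)\le\mu_0-\ell$ for every super arm $A$, and that (1) holds under $Q$ with probability at least $1-\delta'$. If a positive integer $n$ satisfies $n\ell\ge\varepsilon T+\sqrt{n\log(1/\delta')/2}$, then $Q(|N_T|\ge n)\le2\delta'$.*

*Proof.* If (1) holds and $|N_T|\ge n$, the shortfalls $\mu_0-r_t$ of the first $n$ super arms sum to at most $\varepsilon T$. The current weights are independent of the past and of the learner's choice. Each shortfall therefore has conditional mean at least $\ell$, and it lies in an interval of length one. By the Azuma–Hoeffding inequality, such a small sum has probability at most $\delta'$. ∎

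**Theorem 4.** *For $j\in\{1,2\}$ and all $f,\alpha,\mu_0$, there is a linear environment with $d=1$ and noise in $\mathcal N_j$ in which every policy that is robustly safe for $\mathcal N_j$ has*
$$R(T)\ge\rho_jT-\sqrt{T\log(1/\delta)}/\varepsilon$$
*with probability at least $1-2\delta$.*

By Theorems 3 and 4, the optimal worst-case regret per round tends to exactly $\rho_j$. Moreover, $\rho_j=0$ for all $\alpha$ and $\mu_0$ if and only if $f=f_j$. Indeed, if $f_j(w)<f(w)$, one can take $\mu_0$ between these values and $\alpha$ small.

**Theorem 5.** *In each case below there are an integer $n$ and a linear environment with $d=1$ in which every robustly safe policy with horizon $T\ge2n$ has $R(2n)\ge\varepsilon n$ with probability at least $1/2$. Here $c>0$ is an absolute constant.*

*(a) For $\mathcal N_4$ with $\sigma=1$, let $K\ge2$, $f=\min$, $\mu_0=1/2$ and $\varepsilon\le c$. Then*
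$$\varepsilon n\ge cK\log(1/\delta)/\varepsilon^3.$$

*(b) For $\mathcal N_4$ with $\sigma=1$, let $f$ and $\varepsilon$ satisfy $\kappa_f(5\varepsilon)\ge10e^K$. Then, for some $\alpha$ and $\mu_0$ with $\alpha\mu_0=\varepsilon$,*
$$\varepsilon n\ge ce^{-2K}\kappa_f(5\varepsilon)^2\log(1/\delta)/\varepsilon.$$

*(c) For $\mathcal N_3$, let $\mu_0=1/2$ and $\varepsilon\le c$. Then, for some $f$,*
$$\varepsilon n\ge\exp\big(c(K/\varepsilon^2)\log(K/\varepsilon)\big).$$

Part (a) matches the term $625K\Lambda/\varepsilon^3$ up to its logarithm, and part (c) matches the exponent in Theorem 2. Part (b) shows that the modulus $\kappa_f$ also governs individual reward functions, up to a rescaling of its argument and a factor depending on $K$. The proofs are in Appendices F and G.

## 6 Numerical Examples

Table 1 evaluates the thresholds for common rewards. The values come from closed forms and involve no simulation. The thresholds are unchanged by rescaling $f$ and $\mu_0$ together, so we do not normalize the Lipschitz constants.

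**Table 1.** Envelopes, and thresholds for $K=5$ and $\mu_0=0.9$.

| $f(w)$ | $f_1(w)$ | $f_2(w)$ | $\alpha_1$ | $\alpha_2$ |
|---|---|---|---|---|
| mean or maximum | $f(w)$ | $f(w)$ | 0 | 0 |
| $1-\prod_e(1-w_e)$ | $\max_ew_e$ | $f(w)$ | 0.590 | 0 |
| $\min_ew_e$ | $(\sum_ew_e-K+1)_+$ | $\prod_ew_e$ | 0.444 | 0.344 |

Each listed envelope is a maximum of functions in $\mathcal G_j$ lying below $f$, and so is a lower bound in (4). Where it differs from $f$, it is attained by a suitable coupling of Bernoulli variables.

For the weakest-member reward with $\mu_0<1$, we have $\alpha_2=1-\mu_0^{K-1}$. In the setting of the table, a learner that tolerates a shortfall of less than 34% must therefore trust its model, know more about the noise, or accept linear regret.

## 7 Discussion and Conclusion

We determined the cost of making the revenue constraint independent of the linear model. Unrecorded variation in the weights lowers a concave reward, and the learner can rule it out only as far as it can distinguish it from noise. This leads to a polynomial cost when the Gaussian variance is known, an exponential cost when it is unknown, and a threshold for linear regret when the noise distribution is unknown.

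We assumed that the conservative action has a known reward and returns no data. Outside measurements of the variance would move a problem from $\mathcal N_3$ towards $\mathcal N_4$. The set $\mathcal C$ in Algorithm 2 can be very large, and we make no efficiency claim for that algorithm. Our result for $\mathcal N_3$ is a worst case over $f$, and it remains open which individual rewards have a polynomial cost there.

## A Algorithm 2

Take $\mathcal C$ from Lemma 4. Let $b\ge1$ bound the sum of the absolute coefficients of every $g\in\mathcal C$, and set
$$\beta=6b\Lambda(9\Lambda)^{K/2},\qquad t_0=\big(b\sqrt{K\Gamma}+4\beta\big)^2/\gamma^2.$$

> **Algorithm 2: AuditUCB without Noise Distribution**
>
> Input: $\alpha,\mu_0,\gamma,\mathcal C$. For $t=1,\dots,T$:
> 1. Compute $B_t$ and $u_t$, and choose $g_t\in\mathcal C$ maximizing $g_t(u_t)$.
> 2. If $t\le t_0$ or $f(u_t)\le\mu_0$, set $p_t=0$. Otherwise set $p_t=(\varepsilon-\gamma)/\max\{\varepsilon-\gamma,\ \mu_0-g_t(u_t)\}$.
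> 3. Draw $I_t\sim\mathrm{Bernoulli}(p_t)$ and set $\psi_t=\sum_{s\in N_{t-1}}g_s(y_s)-\beta\sqrt t+|D_{t-1}|\mu_0$.
> 4. If $I_t=1$ and $\psi_t\ge(1-\alpha)\mu_0t$, play $B_t$. Otherwise play $A_0$.

## B Proof of Lemma 1

We use [1, Theorem 1]. For predictable vectors $x_i$ and conditionally 1-sub-Gaussian scalars $\xi_i$, put $S=\sum\xi_ix_i$ and $V=I+\sum x_ix_i^\top$. Then, with probability at least $1-\delta'$, at all times,
$$\|S\|_{V^{-1}}^2\le2\log(1/\delta')+\log\det V.$$
In our setting $\log\det V_t\le J/2$, by the AM–GM inequality for the eigenvalues.

With independent noise, apply this bound to the observations one at a time, with $\delta'=\delta/4$. For $\mathcal N_1$, apply it separately to each of the $K$ positions in the super arm, with $\delta'=\delta/(4K)$. Since $V_t$ dominates the matrix of each position, the triangle inequality loses a factor of at most $K$. In both cases $\|\hat\theta_t-\theta_*\|_{V_t}\le H$, so
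$$0\le U_{t,e}-w_{t,e}\le2H\|x_{t,e}\|_{V_{t-1}^{-1}}.$$

For $t\in N_T$ let $a_t=\sum_{e\in B_t}\|x_{t,e}\|^2_{V_{t-1}^{-1}}$. Then $\det V_t\ge(1+a_t)\det V_{t-1}$, and therefore
$$\sum_{t\in N_T}\min\{1,a_t\}\le2\sum_{t\in N_T}\log(1+a_t)\le J.$$
Both claims follow from $\|u_t-\bar w_t\|^2\le\min\{K,4H^2a_t\}$, the first by the Cauchy–Schwarz inequality. ∎

## C Proof of Lemma 5

Let $m$ be the least even integer with $m\ge22/\tau$, and let $G$ be standard normal. Put $Y=(8m)^m$, so that $\mathbb E(1+|G|)^{2m}\le(1+\sqrt{2m})^{2m}\le Y$. For $v\in[0,1]$, define the real polynomial
$$h(y;v)=\mathbb E(y+i\sqrt v\,G)^m.$$
The absolute values of its coefficients in $y$ sum to at most $\sqrt Y$.

Take a block of $n=4mY^2$ scalar observations $y_s$ with conditional means $w_s$. Let $\hat F(v)$ be the average of the $h(y_s;v)$, and let $F(v)$ be the average of their conditional expectations. The block estimate is the least $v\in[0,1]$ with $\hat F(v)\le2$, or zero if there is none.

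For $1\le k\le m$, the centered values of $y_s^k$ are martingale differences with variance at most $Y$. By Chebyshev's inequality, all $m$ of their averages are at most $Y^{-1/2}$ in absolute value with probability at least $1-mY^2/n=3/4$. On this event $\sup_v|\hat F(v)-F(v)|\le1$.

For $v\le\sigma^2$, comparing moment generating functions gives
$$F(v)=\frac1n\sum_s\mathbb E_G\big(w_s+\sqrt{\sigma^2-v}\,G\big)^m.$$
Hence $F(\sigma^2)\le1$. For $v\le\sigma^2-\tau$, every term of the binomial expansion has nonnegative expectation, so
$$F(v)\ge\tau^{m/2}(m-1)!!\ge\big(\tau m/(2e)\big)^{m/2}\ge4.$$
The block estimate therefore lies in $[\sigma^2-\tau,\sigma^2]$ with conditional probability at least $3/4$.

Let $\hat v$ be the median of the estimates from $2\lceil4\log(4/\delta)\rceil+1$ consecutive blocks. By the Azuma–Hoeffding inequality, it fails with probability at most $\delta/4$. ∎

## D Proof of Theorems 1 and 2

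We prove Theorem 1 under the weaker assumption $0\le\sigma^2-\hat v\le\varepsilon^2/(25K)$.

**Concentration.** Fix $t$, and write $\eta=\eta_t$, $\kappa=\kappa_f(\eta)$ and $W=W(\eta)$. For $s\in N_{t-1}$ put $\Delta_s=\bar w_s-u_s$, and let $q_s$ be the right-hand side of (2) at $u=u_s$, $z=\bar w_s$. Then
$$Z_s(\eta)=q_s-\kappa K(\sigma^2-\hat v)+X_s,\qquad X_s=c_s^\top\xi_s-\kappa\big(\|\xi_s\|^2-K\sigma^2\big),$$
where $c_s=g(u_s,\eta)-2\kappa\Delta_s$ satisfies $\|c_s\|^2\le2+8K\kappa^2$.

Let $\xi\sim N(0,\sigma^2)$ and $|\lambda|\kappa\le1/4$, and put $a=\lambda\kappa\sigma^2$. For any real $c$, a Gaussian integral gives
$$\mathbb Ee^{\lambda(c\xi-\kappa(\xi^2-\sigma^2))}=\frac{e^a}{\sqrt{1+2a}}\exp\frac{\lambda^2c^2\sigma^2}{2(1+2a)}\le e^{\lambda^2(2\kappa^2+c^2)}.$$
Multiplying over coordinates yields $\mathbb E[e^{\lambda X_s}\mid\mathcal F_s]\le e^{\lambda^2W}$.

We may take $\lambda=\pm\eta/W$, because $\eta\kappa\le1/4$. Apply Markov's inequality to the resulting supermartingales and take a union bound over $t$. With probability at least $1-\delta/4$, in any environment,
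$$\Big|\sum_{s\in N_{t-1}}X_s\Big|\le\eta|N_{t-1}|+W\Lambda/\eta\qquad\text{for every }t\le T.\tag{7}$$
If $f$ is convex, then $\kappa=0$ and $X_s=g^\top\xi_s$, so (7) also holds for $\mathcal N_2$.

**Safety.** We have $q_s\le r_s$ by (2), and $\hat v\le\sigma^2$. Thus (7) gives $\psi_t\le\sum_{s<t}r_s$, and Lemma 2 applies.

**Regret.** Assume also the event of Lemma 1. We show that the test on $\psi_t$ passes whenever $f(u_t)>\mu_0+h_t$. In such a round $h_t<1$, so $\eta_t<1$ and (3) holds at $\eta_t$.

From $\|\Delta_s\|\le\eta+\|\Delta_s\|^2/(4\eta)$, $\kappa\le1/(4\eta)$ and $\eta\ge\varepsilon/10$, we get
$$q_s\ge f(u_s)-2\eta-\frac{\|\Delta_s\|^2}{2\eta},\qquad\kappa K(\sigma^2-\hat v)\le\frac{\varepsilon^2}{100\eta}\le\eta.$$
Together with (7), these imply
$$\psi_t\ge\sum_{s\in N_{t-1}}\big(f(u_s)-5\eta\big)-\frac{\Gamma+4W\Lambda}{2\eta}+|D_{t-1}|\mu_0.$$
Every $s\in N_{t-1}$ passed a hurdle $h_s\ge h_t$, so $f(u_s)-5\eta\ge\mu_0-\varepsilon/2$. By (3),
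$$\psi_t\ge(t-1)\mu_0-\varepsilon t/2-(\varepsilon t/2-\mu_0)=(1-\alpha)\mu_0t.$$

Consequently $f(u_t)-\mu_0\le h_t$ for all $t\in D_T$, and (5) gives $R(T)\le R_0+\sum_th_t$. If $\eta_t>\eta$, then (3) fails at $\eta$. Therefore
$$\sum_th_t=5\int_{\varepsilon/10}^1\#\{t:\eta_t>\eta\}\,d\eta\le\frac5\varepsilon\int_{\varepsilon/10}^1\Big(2\mu_0+\frac{\Gamma+8\Lambda+40K\Lambda\kappa_f(\eta)^2}{\eta}\Big)d\eta.$$
This gives (6). The two bounds on its last term follow from $\kappa_f(\eta)\le1/(4\eta)$ and from the monotonicity of $\kappa_f$.

**Theorem 2.** Lemma 5 supplies the assumption on $\hat v$, except with probability $\delta/4$. The revenue constraints of the two phases add up to (1). Calibration costs at most $\lceil1/\alpha\rceil\le2/\varepsilon$ regret per observation, and this factor is absorbed into the exponential. ∎

## E Proof of Theorem 3

**Safety.** For $p\ge2$, each observed weight has conditional $L^p$ norm at most $3\sqrt p$. The martingale differences $g_s(y_s)-g_s(\bar w_s)$, $s\in N_T$, therefore have $L^p$ norm at most $2b(9p)^{K/2}$. Independence is used here only when $j=2$.

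Burkholder's inequality [5] states that martingale differences $\chi_s$ satisfy $\|\sum\chi_s\|_p\le(p-1)\|(\sum\chi_s^2)^{1/2}\|_p$. Take $p=\Lambda$, and apply Markov's inequality and a union bound over $t$. With probability at least $1-\delta/8$,
$$\Big|\sum_{s\in N_{t-1}}\big(g_s(y_s)-g_s(\bar w_s)\big)\Big|\le\beta\sqrt t\qquad\text{for all }t\le T.\tag{8}$$
Since $g_s\le f$ on the cube, Lemma 2 gives robust safety.

**Regret.** We have $|g_s(u_s)-\mu_0|\le2$ and $p_s(g_s(u_s)-\mu_0)\ge-(\varepsilon-\gamma)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$, both of the following hold:
$$\sum_{s<t}I_s\big(g_s(u_s)-\mu_0\big)\ge-(\varepsilon-\gamma)t-\beta\sqrt t\quad\text{for all }t\le T,\tag{9}$$
$$\sum_{t\le T}(p_t-I_t)(f(u_t)-\mu_0)_+\le\sqrt{T\Lambda}.\tag{10}$$

Assume (8)–(10) and the event of Lemma 1. We show by induction that $B_t$ is played exactly when $I_t=1$. Suppose that this holds before round $t$. Each $g_s$ is $b\sqrt K$-Lipschitz on the cube, so
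$$\sum_{s\in N_{t-1}}|g_s(u_s)-g_s(\bar w_s)|\le b\sqrt{K\Gamma t}.$$
With (8) and (9), this gives
$$\psi_t\ge(1-\alpha)\mu_0t+\gamma t-1-\big(b\sqrt{K\Gamma}+3\beta\big)\sqrt t.$$
If $I_t=1$, then $t>t_0$, and the right-hand side is at least $(1-\alpha)\mu_0t$. This completes the induction.

Now consider $t>t_0$ with $f(u_t)>\mu_0$, and let $\ell=\max\{\varepsilon,\mu_0-f_j(u_t)\}$. Since $g_t(u_t)\ge f_j(u_t)-\gamma$,
$$p_t\ge\frac{\varepsilon-\gamma}{\ell+\gamma}\ge\frac\varepsilon\ell-\frac{2\gamma}\varepsilon.$$
Hence $(1-p_t)(f(u_t)-\mu_0)\le\rho_j+2\gamma/\varepsilon$. By (5) and (10),
$$R(T)\le R_0+t_0+\sqrt{T\Lambda}+(\rho_j+2\gamma/\varepsilon)T.$$

If $2\gamma\le(\alpha-\alpha_j)\mu_0$, these rounds have $\mu_0-g_t(u_t)\le\alpha_j\mu_0+\gamma\le\varepsilon-\gamma$. Then $p_t=1$, and $R(T)\le R_0+t_0$. ∎

## F Proof of Theorem 4

Assume that $\rho_j>0$, since otherwise there is nothing to prove. Let $w$ attain the maximum defining $\rho_j$, and let $z$ attain the minimum in (4). Place these vectors on the first $K$ arms and give all other arms weight zero. By symmetry and monotonicity, the hypothesis of Lemma 6 holds with $\ell=\mu_0-f_j(w)>\varepsilon$.

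Under $Q$, given the weights, let the observations be independent Bernoulli variables. Under $P$, let the observation vectors be independent over time, with the same law as under $Q$.

Their coordinates then lie in $\{0,1\}$ and have means $w_e$, so the noise of $P$ is in $\mathcal N_1$. If $j=2$, the probability of each observation vector is the expectation of a multiaffine function of $z$, and so equals that function at $w$. The coordinates are then independent, and the noise of $P$ is in $\mathcal N_2$.

The learner's history has the same law under $P$ and $Q$. Put
$$n=\Big\lceil\big(\varepsilon T+\sqrt{T\log(1/\delta)}\big)/\ell\Big\rceil.$$
Then $P(|N_T|\le n-1)\ge1-2\delta$, by Lemma 6 if $n\le T$ and trivially otherwise. On this event,
$$R(T)\ge(f(w)-\mu_0)(T-|N_T|)\ge\rho_jT-\sqrt{T\log(1/\delta)}/\varepsilon.\qquad∎$$

## G Proof of Theorem 5

In each case the best super arm will earn $\mu_0+\varepsilon$ under $P$, and Lemma 6 will apply with $\ell=4\varepsilon$. Let $\mathcal E=\{|N_{2n}|\ge n\}$. Outside $\mathcal E$ we have $R(2n)\ge\varepsilon n$, so it suffices to show that $P(\mathcal E)\le1/2$.

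For any $\delta'\in[\delta,1)$, Lemma 6 applied to the first $2n$ rounds gives
$$Q(\mathcal E)\le2\delta'\qquad\text{whenever }n\ge\log(1/\delta')/(8\varepsilon^2).\tag{11}$$
The event $\mathcal E$ depends only on the learner's randomness and the feedback from its first $n$ super arms.

**A criterion for (a) and (b).** Suppose that the feedback of every super arm has $\mathrm{KL}(P\|Q)\le k\le\varepsilon^2$. Put $L=\log(1/\delta)$ and $n=\lceil L/(8k)\rceil$, so that (11) applies with $\delta'=\delta$. If $P(\mathcal E)>1/2$, the chain rule and data processing give
$$nk\ge\tfrac12\log\tfrac1{2\delta}-\log2\ge L/4,$$
using $\delta\le1/64$. But $nk\le L/8+\varepsilon^2<L/4$, since $\varepsilon\le1/4$ in both constructions. Thus $P(\mathcal E)\le1/2$, and $\varepsilon n\ge\varepsilon L/(8k)$.

To bound $k$, let $\zeta$ be a centered random vector with $\|\zeta\|^2\le b$ and $\mathbb E\|\zeta\|^2=v$. Let $G$ be an independent standard normal vector. The density of $G+\zeta$ relative to that of $G$ is $\pi(y)=\mathbb Ee^{\zeta^\top y-\|\zeta\|^2/2}$, and $\pi\ge e^{-v/2}$ by Jensen's inequality. With $\zeta'$ an independent copy of $\zeta$,
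$$\mathrm{KL}(G\,\|\,G+\zeta)\le\mathbb E\frac{(\pi(G)-1)^2}{\pi(G)}\le e^{v/2}\big(\mathbb Ee^{\zeta^\top\zeta'}-1\big)\le e^{2b}v^2.\tag{12}$$
The first step uses $\mathbb E\pi(G)=1$ and $-\log\pi\le1/\pi-1$. The last uses $e^x\le1+x+x^2e^{|x|}/2$.

**Part (a).** Let $\varepsilon\le1/200$ and $w_e=1/2+\varepsilon$ for all $e$. Put $z_e=w_e+\zeta_e$, where the $\zeta_e$ are independent, equal to $-10\varepsilon$ with probability $1/K$ and to $10\varepsilon/(K-1)$ otherwise. They are centered, with variance $100\varepsilon^2/(K-1)$. Over any $K$ arms,
$$\mathbb E\min_e\zeta_e=-10\varepsilon\big(1-(1-1/K)^{K-1}\big)\le-5\varepsilon,$$
so we may take $\ell=4\varepsilon$. Applying (12) to each arm and adding shows that the criterion holds with $k=80000\,\varepsilon^4/K\le\varepsilon^2$.

**Part (b).** Write $\kappa=\kappa_f(5\varepsilon)$. By definition, some random $z$ with mean $w$ satisfies
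$$a:=f(w)-\mathbb Ef(z)>5\varepsilon+(\kappa/2)\,\mathbb E\|z-w\|^2.$$
Replace $z$ by $w$ with probability $1-5\varepsilon/a$. The new vector has mean $w$ and satisfies
$$\mathbb Ef(z)=f(w)-5\varepsilon,\qquad\mathbb E\|z-w\|^2\le10\varepsilon/\kappa.$$
Place it on the first $K$ arms and give the others weight zero. Set $\mu_0=f(w)-\varepsilon\ge4\varepsilon$ and $\alpha=\varepsilon/\mu_0$. By (12) with $b=K$, the criterion holds with $k=100e^{2K}\varepsilon^2/\kappa^2\le\varepsilon^2$.

**Part (c).** Let $w_e=1/2$ for all $e$, and set
$$f(z)=\big(\tfrac12+\varepsilon-\|(\tfrac12\mathbf 1-z)_+\|\big)_+,\qquad v=(280\varepsilon)^2/K,\qquad m=\lfloor1/(16v)\rfloor.$$
This $f$ is symmetric, monotone and 1-Lipschitz. Assume that $280\varepsilon\le1/8$, so that $m\ge4$.

The $m$-point Gauss–Hermite rule for $N(0,v)$ is a symmetric probability law with the same first $2m-1$ moments, supported in $[-2\sqrt{mv},2\sqrt{mv}]$ [17]. This interval lies in $[-1/2,1/2]$. Let the $\zeta_e$ be independent with this law, and put $z_e=1/2+\zeta_e$.

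Over any $K$ arms, $S=\sum_e(\min\{\zeta_e,0\})^2$ satisfies
$$\mathbb ES=Kv/2,\qquad\mathbb ES^2\le(\mathbb ES)^2+\tfrac32Kv^2\le7(\mathbb ES)^2.$$
By the Paley–Zygmund inequality, $\sqrt S\ge140\varepsilon$ with probability at least $1/28$. Hence $\mathbb Ef(z|_A)\le1/2-4\varepsilon$ for every super arm $A$.

Let the noise variance be $1/2$ under $Q$ and $1/2+v$ under $P$. Each observation is then an $N(1/2,1/2)$ variable plus an independent shift, which is $\zeta_e$ under $Q$ and $N(0,v)$ under $P$. For a shift with moments $m_i$, the density relative to $N(1/2,1/2)$ is
$$\sum_{i\ge0}\frac{2^{i/2}m_i}{i!}\,\mathrm{He}_i\big(\sqrt2\,(y-\tfrac12)\big),$$
where the Hermite polynomials satisfy $\mathbb E|\mathrm{He}_i(G)|\le\sqrt{i!}$.

The two shifts have equal moments for $i<2m$. Their $i$-th moments are at most $2^{-i}$ and $v^{i/2}\sqrt{i!}$ in absolute value, respectively. The total variation distance for one observation is therefore at most
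$$\frac12\sum_{i\ge2m}\Big(\frac{2^{-i/2}}{\sqrt{i!}}+(2v)^{i/2}\Big)\le\sum_{i\ge2m}m^{-i/2}\le2m^{-m},$$
where we used $i!\ge(i/e)^i$ and $2v\le1/m$.

Take $n=\lfloor m^m/(8K)\rfloor$. Coupling at most $nK$ observations gives $P(\mathcal E)\le Q(\mathcal E)+1/4$. For $\varepsilon$ below an absolute constant, (11) applies with $\delta'=1/8$, so $P(\mathcal E)\le1/2$. Finally, $m=\Theta(K/\varepsilon^2)$, and hence $\varepsilon n\ge\exp\big(c(K/\varepsilon^2)\log(K/\varepsilon)\big)$ once $\varepsilon\le c$ for a small enough absolute constant $c$. ∎
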